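# Depth Replaces Width: Function-Space MCMC for Bayesian Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a reparametrisation, wide Bayesian neural networks have nearly Gaussian posteriors, on which the preconditioned Crank-Nicolson (pCN) algorithm accepts almost every proposal. This holds at fixed data and depth, and the known log-Sobolev inequalities for general data require a width at least quadratic in the sample size $n$. We show that residual depth lowers the required width to linear. For normalised residual networks with a smooth activation, infinitely wide blocks and bounded labels, pCN mixes from the prior in $O(n^3)$ steps on arbitrary unit inputs, once the residual stream has width $n$ times a polylogarithmic factor. Neither the stepsize nor the number of steps grows with width or depth. Applying the readout reparametrisation to every block turns this chain into a polynomial-time sampler for the weight posterior of a finite network of nearly linear width and polynomially large depth. Assuming that noisy sparse parities are hard to detect, we prove that sampling is hard at width $n^{1-\delta}$ for every polynomial depth, and also whenever hidden width times depth is at most $n^{2-\delta}$. Between linear and quadratic width, adding layers therefore turns an intractable posterior into a tractable one.

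## 1 Introduction

Bayesian neural networks (BNNs) express uncertainty through a posterior over their weights, which is useful only if it can be sampled. The clearest theory concerns large width, where the prior over functions converges to a Gaussian process (Neal, 1996; Matthews et al., 2018). Hron et al. (2022) found a reparametrisation of the readout under which the weight posterior approaches a standard Gaussian. Pezzetti et al. (2025) deduced that the acceptance probability of the pCN algorithm (Cotter et al., 2013) tends to one, also when the readout is integrated out. They asked how many steps the chain needs, and what happens for deeper networks and other architectures.

Both questions become substantial when the sample size $n$ grows. For classification, Tiwary et al. (2026) prove a log-Sobolev inequality at width $\gg n^2$ for one hidden layer, improving to $\gg n$ for orthonormal inputs. For deeper networks they obtain one on a set of high probability at width $\gg n^3$, and their global Poincaré inequality needs a width exponential in the depth. McDonald and Barron (2024) treat one hidden layer with fixed outer weights and quadratically many parameters. Simulations suggest that sampling is often feasible at width proportional to $n$, though metastability also occurs (Baglioni et al., 2026). In the available guarantees, depth is a cost.

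### 1.1 Our contributions

We determine the exponent of the width needed to sample deep residual networks on worst-case regression data, and we show that depth helps.

1. With infinitely wide blocks, the network is a residual deep Gaussian process. We prove that pCN mixes in polynomial time on it at nearly linear width, with no assumption on the geometry of the inputs (Theorem 2.1).
2. For finite networks of nearly linear width and polynomially large depth, we sample the posterior of all the weights in polynomial time (Theorem 3.1).
3. Under a standard hardness assumption, sublinear width is insufficient at every polynomial depth, and subquadratic width is insufficient at bounded depth (Theorem 4.1).

The positive results do not compare the posterior with the prior. They rest on a bound on the Hessian of the log-likelihood which is uniform over datasets.

Several ingredients come from earlier work. Non-centred pCN for deep Gaussian processes is due to Dunlop et al. (2018). The Gram matrix description of networks with bottlenecks is that of Aitchison (2020); see also Pleiss and Cunningham (2021). The depth scaling is that of Peluchetti and Favaro (2020). Chizat (2025) identified depth times hidden width as the effective width of residual networks trained by gradient descent. One of our lower bounds uses the specialisation of a few hidden units, a mechanism known from statistical physics (Rubin et al., 2024; van Meegen and Sompolinsky, 2025).

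### 1.2 Organization of the paper

Section 2 introduces the model and the mixing theorem. Section 3 passes to finite networks, Section 4 gives the lower bounds, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Method

### 2.1 Notations and preliminaries

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, which form the rows of $X$, and labels $y\in\mathbb R^n$. The network has stream width $D$, hidden width $M$ and depth $L$. For a fixed $T>0$ and $\eta=T/L$, it is

$$
h_0(x)=Wx,\qquad h_{l+1}(x)=h_l(x)+\sqrt{\tfrac{\eta}{M}}\,V_l\,\psi\big(U_l\hat h_l(x)+\sigma_b b_l\big),\qquad f(x)=\frac{a\cdot h_L(x)}{\sqrt D}.\tag{1}
$$

Here $\hat h=h/|h|$, $U_l\in\mathbb R^{M\times D}$ and $V_l\in\mathbb R^{D\times M}$, so each block is the usual pre-normalised two-layer block. All weights and biases are a priori independent $\mathcal N(0,1)$, and $y_i\sim\mathcal N(f(x_i),\sigma^2)$. We put $\sigma_*=\min(\sigma,1)$.

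The activation $\psi$ is Lipschitz. For standard Gaussians $g,g'$ with correlation $z$, and an independent standard Gaussian $b$, let

$$
k(z)=\mathbb E\,\psi(g+\sigma_bb)\,\psi(g'+\sigma_bb)=\sum_{m\ge0}a_mz^m,\qquad a_m\ge0 .
$$

**Assumption 1.** The kernel $k$ is not zero, and there is $\alpha\ge1$ such that, for all $m\ge 0$,

$$
a_m\le\alpha e^{-m^{1/\alpha}},\qquad a_m\le\alpha(m+1)^\alpha a_{m+2}.
$$

This assumption is in force throughout. It holds for tanh and erf, and for GELU and softplus when $\sigma_b>0$ (Appendix B.2).

Constants $c,C>0$ depend only on $\psi,\sigma_b,T$. We write $\circ$ for the entrywise product, and apply $k$ and other scalar power series to matrices entrywise. Running times count real arithmetic operations, matrix square roots, random draws, and evaluations of $\psi$, $k$ and elementary functions.

Let $H_l\in\mathbb R^{n\times D}$ have rows $h_l(x_i)$, and let $G_l=H_lH_l^\top/D$. Integrating out $a$ gives a likelihood proportional to $e^{-\Phi(G_L)}$, where

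$$
\Phi(G)=\tfrac12y^\top(G+\sigma^2I)^{-1}y+\tfrac12\log\det(I+G/\sigma^2)\ \ge0.\tag{2}
$$

Letting $M\to\infty$ gives a model in function space. We add a nugget $\tau\in(0,1]$, and allow unequal steps $\eta_l>0$ with sum $T$. Let $\operatorname{Cor}G$ be the correlation matrix of $G$, and put $S(G)=k(\operatorname{Cor}G)+\tau I$. The model is

$$
\begin{aligned}
&\text{the columns of }H_0\text{ are i.i.d. }\mathcal N(0,XX^\top+\tau I),\\
&\text{given the past, the columns of }H_{l+1}-H_l\text{ are i.i.d. }\mathcal N(0,\eta_lS(G_l)),
\end{aligned}\tag{3}
$$

with likelihood $e^{-\Phi(G_L)}$. Its infinite-width kernels are

$$
K_0=XX^\top+\tau I,\qquad S_l=S(K_l),\qquad K_{l+1}=K_l+\eta_lS_l .
$$

We measure the size of the problem by

$$
N=n+y^\top(K_L+\sigma^2I)^{-1}y\ \le\ n+|y|^2/\sigma^2=:N'.
$$

Both quantities are $O(n)$ for bounded labels and fixed $\sigma$.

### 2.2 Function-space MCMC

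We write (3) in terms of white noise. For positive definite $K$ and $G$, let $\rho_K(G)=K^{1/2}(K^{-1/2}GK^{-1/2})^{1/2}$, so that $\rho_K(G)\rho_K(G)^\top=G$. Assume $D\ge n$ and let $E=[I_n,0]\in\mathbb R^{n\times D}$. For $Z=(Z_0,\dots,Z_L)$ with $Z_l\in\mathbb R^{n\times D}$, define

$$
F_0=\frac{K_0^{1/2}Z_0}{\sqrt D},\qquad F_{l+1}=\rho_{K_l}(G_l)E+\sqrt{\frac{\eta_l}{D}}\,\rho_{S_l}(S(G_l))\,Z_{l+1},\qquad G_l=F_lF_l^\top.\tag{4}
$$

To recover the hidden states, let $O_0=I$ and let $O_{l+1}$ be the orthogonal matrix obtained by completing the orthonormal rows of $\rho_{K_l}(G_l)^{-1}F_lO_l$. Then $H_l=\sqrt D F_lO_l$ satisfies

$$
H_{l+1}-H_l=\sqrt{\eta_l}\,\rho_{S_l}(S(G_l))\,Z_{l+1}O_{l+1}.
$$

Hence $(H_l)$ has law (3) when $Z$ has the standard Gaussian law $\gamma$. The posterior of $Z$ is $\pi\propto e^{-\Phi(G_L(Z))}\gamma$.

**Algorithm 1 (pCN).** Draw $Z\sim\gamma$ and repeat the following steps.

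1. Propose $Z^*=\sqrt{1-\beta^2}\,Z+\beta Z'$, with a fresh $Z'\sim\gamma$.
2. Replace $Z$ by $Z^*$ with probability $\min\{1,e^{\Phi(G_L(Z))-\Phi(G_L(Z^*))}\}$.

**Theorem 2.1.** *Let $\varepsilon\in(0,1)$ and $\Lambda=2+\log\frac{DL}{\tau\varepsilon\sigma_*}$. There is a constant $C$ such that the following holds for every dataset. If $D\ge N\Lambda^C$, then Algorithm 1 with $\beta=1/N$ is within $\varepsilon$ of $\pi$ in total variation after any number of steps*

$$
t\ \ge\ CN^2\big(N\log(2/\sigma_*)+\log(1/\varepsilon)\big).
$$

The complete proof is in Appendix A.1. We first describe its main steps.

*Sketch of proof.* On arbitrary data the eigenvalues of $K_l$ range from $\tau$ to order $n$, so additive estimates of $G_l-K_l$ lose powers of $n$. We measure $G_l-K_l$ relative to $K_l$, and its diagonal relative to $K_l\circ K_l$. By the Schur product theorem, the kernel recursion is stable in this norm over the whole depth, up to logarithms.

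Although $G_l$ has $n^2$ entries, this norm is equivalent to a maximum of only $e^{O(n)}$ linear functionals. We use this fact to control the first two derivatives of $G_L$ with respect to $Z$, by a matrix martingale inequality. The log-likelihood then has a regularisation whose Hessian has operator norm at most $N\Lambda^C/D$, in $L^q(\gamma)$ for $q$ of order $N\Lambda$.

Moments of this order survive the change of measure from prior to posterior. Optimal transport then yields a Poincaré inequality with an exponentially small defect, which we transfer to the pCN kernel. $\square$

## 3 Marginal-conditional decomposition

Pezzetti et al. (2025) run pCN on the inner weights and then draw the readout from its Gaussian conditional. We make the same division inside the network: the chain samples the residual stream, and each $V_l$ is then a Bayesian linear regression. Consecutive blocks see almost the same input, so a group of narrow blocks acts as one wide block.

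For features $\Psi$ and targets $Y$, let $\operatorname{Reg}(\Psi,Y,\tau)$ be the law of

$$
\tau^{-1}\Sigma\Psi^\top Y+\Sigma^{1/2}\phi,\qquad\Sigma=(I+\tau^{-1}\Psi^\top\Psi)^{-1},
$$

where $\phi$ has i.i.d. standard Gaussian entries. This is the map of Hron et al. (2022).

**Algorithm 2.**

1. Put $\tau=c\varepsilon^2\sigma_*^4/D^4$ and $J=\min(L,\lceil1/\tau\rceil)$. Split the blocks into $J$ consecutive groups whose sizes $m_j$ differ by at most one. Put $\eta_j=m_j\eta$ and $M_j=m_jM$.
2. Run Algorithm 1 to accuracy $\varepsilon/2$ on (3), with $J$ steps of lengths $\eta_j$. Call the resulting states $\bar H_0,\dots,\bar H_J$.
3. Draw all $U_l,b_l$ from the prior. Let $\Psi_j\in\mathbb R^{n\times M_j}$ hold the activations of group $j$ at the normalised rows of $\bar H_j$, divided by $\sqrt{M_j}$.
4. Draw $W^\top$ from $\operatorname{Reg}(X,\bar H_0,\tau)$. Draw the stacked matrices $V_l^\top$ of group $j$ from $\operatorname{Reg}(\Psi_j,(\bar H_{j+1}-\bar H_j)/\sqrt{\eta_j},\tau)$.
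5. Compute $H_L$ from (1), and draw $a$ from $\operatorname{Reg}(H_L/\sqrt D,y,\sigma^2)$.

**Theorem 3.1.** *There is a constant $C$ such that the following holds for every dataset and every $\varepsilon\in(0,1)$. If*

$$
M\ge D\ge N'\Big(2+\log\frac{D}{\varepsilon\sigma_*}\Big)^C\qquad\text{and}\qquad LM\ge\Big(\frac{D}{\varepsilon\sigma_*}\Big)^C,
$$

*then the output of Algorithm 2 is within $\varepsilon$ in total variation of the posterior of all the weights of network (1). The running time is polynomial in $d$, $M$ and $L$.*

The target has no nugget, and the condition on $D$ does not involve the depth. See Appendix A.2 for the proof.

## 4 Computational lower bounds

Let $\xi$ be uniform on $\{\pm1\}^d$. A noisy $\kappa$-parity labels $\xi$ by $\prod_{i\in\mathcal S}\xi_i$, for a hidden set $\mathcal S$ of size $\kappa$, and flips each label with probability $1/4$. The best known algorithms for this problem take time $d^{\Omega(\kappa)}$ (Valiant, 2015).

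**Assumption 2.** For every $c_0$ there is $\kappa$ such that no randomised algorithm running in time $d^{c_0}$ distinguishes noisy $\kappa$-parities from independent uniform labels with advantage $1/3$, for all $\mathcal S$ and all large $d$.

**Theorem 4.1.** *Suppose that Assumption 2 holds. Fix $\delta\in(0,1)$ and $\sigma^2\ge100(3+Tk(1))$. Let $D,M,L$ be polynomially bounded, efficiently computable functions of $n$ with $M\ge D\ge n^\delta$. Suppose that*

$$
D\le n^{1-\delta}\qquad\text{or}\qquad LM\le n^{2-\delta}.
$$

*Then no polynomial-time algorithm samples the posterior of (1) within total variation $1/4$ on all datasets with input dimension at most $n$ and $|y_i|\le\sigma$.*

See Appendix A.3 for the proof. These datasets have $N'\le2n$, so Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $M=D=\lceil n^\nu\rceil$.*

- *If $0<\nu<1$, sampling is hard at every polynomial depth.*
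- *If $1<\nu<2$, sampling is hard at depth $L\le n^{2-\nu-\delta}$, and takes polynomial time at every polynomial depth $L\ge n^C$.*

## 5 Discussion

For deep residual networks, the worst-case width threshold for efficient posterior sampling is $n^{1+o(1)}$. The upper bound is unconditional, and the lower bound rests on Assumption 2.

The lower bounds exhibit two ways in which a posterior can learn a hard feature. It can write the feature into the residual stream, at a prior cost of about $D$. It can also specialise about $\sqrt{LM}$ hidden units, at a cost of about $\sqrt{LM}$. Either gains order $n$ in log-likelihood, and depth raises only the second cost. This supports the link between easy sampling and the loss of representation learning suggested by Pezzetti et al. (2025).

### 5.1 Future work

The exponent of the depth in Theorem 3.1 is large, and we have not optimised it. Theorem 4.1 suggests that $LM\ge n^{2+o(1)}$ is the right condition, but we do not prove this. Our analysis also leaves open pCN on the raw weights, and the ReLU activation, whose coefficients $a_m$ decay too slowly for Assumption 1.

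## A Proofs and derivations

Below, $\|\cdot\|$ is the operator norm and $\partial$ is the Fréchet derivative. For a random element, $\|\cdot\|_{L^q}$ is the $L^q$ norm of its norm.

### A.1 Proof of Theorem 2.1

The letter $P$ denotes a quantity $\Lambda^C$. It may increase until the end of Lemma A.2 and is fixed afterwards. Since $n\le N\le D$, we have $\log n\le\Lambda$.

The matrix $K_l$ has constant diagonal $s_l\in[1,C]$, and we put $R_l=K_l/s_l$. Note that $\tau I\preceq K_0\preceq K_1\preceq\cdots$ and $S_l\succeq\tau I$. By Assumption 1 we can fix an integer $1\le p\le P$ with

$$
\sum_{m>p}m^2a_m\le c\tau/n.\tag{5}
$$

We often use that a positive semidefinite matrix with diagonal at most $\tau/n$ is $\preceq\tau I$.

**The norm.** For a symmetric matrix $\Delta$, real or complex, define

$$
\|\Delta\|_l=\max\Big\{\|K_l^{-1/2}\Delta K_l^{-1/2}\|,\ \big|(K_l\circ K_l)^{-1/2}\operatorname{diag}\Delta\big|\Big\}.
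$$

We need three facts.

**(N1)** $\|K_l^{1/2}YK_l^{1/2}\|_l\le\|Y\|_F$. Indeed, $v\cdot\operatorname{diag}(K^{1/2}YK^{1/2})=\langle K^{1/2}\operatorname{Diag}(v)K^{1/2},Y\rangle$, and the first matrix has squared Frobenius norm $v^\top(K\circ K)v$.

**(N2)** A $1/4$-net of the unit sphere gives a set $\mathcal L_l$ of at most $2\cdot9^n$ linear functionals such that $\frac12\|\Delta\|_l\le\max_{\ell\in\mathcal L_l}|\ell(\Delta)|\le\|\Delta\|_l$ for real $\Delta$. Consequently, if $\mathcal A$ is a linear map from a Euclidean space to this normed space and $g$ is standard Gaussian, then $\mathbb E\|\mathcal Ag\|_l^2\le Cn\|\mathcal A\|^2$.

**(N3)** Write $Y\lhd K$ if $\begin{pmatrix}K&Y\\Y^*&K\end{pmatrix}\succeq0$. For invertible $K$ this means $\|K^{-1/2}YK^{-1/2}\|\le1$. By the Schur product theorem, $Y\lhd K$ and $Y'\lhd K'$ imply $Y\circ Y'\lhd K\circ K'$.

**Lemma A.1 (one block).**

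*(a) If $u=\operatorname{diag}\Delta/s_l$, then $\|S_l^{-1/2}\operatorname{Diag}(u)S_l^{1/2}\|\le P\|\Delta\|_l$.*

*(b) On the real ball $\|\Delta\|_l\le1/P$, the map $\Delta\mapsto S_l^{-1/2}S(K_l+\Delta)S_l^{-1/2}$ has first and second derivatives bounded by $P$, from $\|\cdot\|_l$ to the operator norm.*

*Proof.* (a) The definition of the norm gives $uu^*\preceq\|\Delta\|_l^2\,R_l\circ R_l$. By Assumption 1 and (5),

$$
R_l\circ R_l\circ S_l=\sum_ma_mR_l^{\circ(m+2)}+\tau I\preceq\alpha(p+1)^\alpha k(R_l)+2\tau I\preceq PS_l.
$$

Thus $\operatorname{Diag}(u)S_l\operatorname{Diag}(u)^*=uu^*\circ S_l\preceq P\|\Delta\|_l^2S_l$.

(b) Let $G=K_l+\Delta$ and $Q=\operatorname{Diag}(1+u)^{-1/2}$. Then

$$
a_m(\operatorname{Cor}G)^{\circ m}=Q^m\,\big[a_m(G/s_l)^{\circ m}\big]\,Q^m,
$$

and this formula extends holomorphically to small complex $\Delta$. By (N3) and $a_mR_l^{\circ m}\preceq S_l$, the bracket is $\lhd(1+\|\Delta\|_l)^mS_l$. By (a) and the binomial series,

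$$
\|S_l^{-1/2}Q^mS_l^{1/2}\|\le(1-P\|\Delta\|_l)^{-m/2},
$$

and the transpose obeys the same bound. So the terms $m\le p$ contribute a holomorphic map bounded by $C(p+1)$ on the complex ball of radius $1/(2pP)$. Cauchy's estimates bound its derivatives on the ball of half that radius.

For real $\|\Delta\|_l\le1/2$, the entries of $\operatorname{Cor}G$ lie in $[-1,1]$ and have two derivatives bounded by $C$. By (5), the sum of the terms $m>p$ has derivatives of operator norm at most $C\tau$. Since $S_l\succeq\tau I$, the claim follows after enlarging $P$. $\square$

Define the linearised recursion and the relative size of a block by

$$
\mathcal T_l=\mathrm{Id}+\eta_l\,\partial S(K_l),\qquad\mathcal T_{j,l}=\mathcal T_{l-1}\cdots\mathcal T_j,\qquad w_l=\eta_l\|K_{l+1}^{-1/2}S_lK_{l+1}^{-1/2}\|\le1,
$$

with $\mathcal T_{l,l}=\mathrm{Id}$.

**Lemma A.2 (all blocks).** *We have $1+\sum_lw_l\le P$, and $\|\mathcal T_{j,l}\Delta\|_l\le P\|\Delta\|_j$ for all $j\le l$.*

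*Proof.* Let $g_{j,l}$ be the composition of the maps $z\mapsto z+\eta_ik(z/s_i)$ for $i=j,\dots,l-1$. Write $g_{j,l}(s_jz)=\sum_m\gamma^{j,l}_mz^m$. The coefficients are nonnegative. Since $s_{i+1}=s_i+\eta_i(k(1)+\tau)$, Gronwall's inequality gives

$$
K_l=\sum_m\gamma_m^{j,l}R_j^{\circ m}+c_{j,l}I,\qquad0\le c_{j,l}=s_l-g_{j,l}(s_j)\le C\tau.\tag{6}
$$

*The coefficients have a short tail.* Let $\hat g_{j,l}$ be the same composition with $k$ truncated at degree $p$. The series $g_{j,l}-\hat g_{j,l}$ has nonnegative coefficients. By Gronwall's inequality and $k''(1)<\infty$, its derivative at $s_j$ is at most $C\sum_{m>p}ma_m$.

For $0\le x\le1/p$, the truncated kernel at $1+x$ is at most $k(1)+3k'(1)x$. Another application of Gronwall's inequality therefore gives $\hat g_{j,l}(s_j(1+c/p))\le C$. Hence the coefficients of $\hat g_{j,l}(s_jz)$ are at most $C(1+c/p)^{-m}$. With (5), we obtain $p'\le P$ such that

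$$
\sum_{m>p'}m\gamma_m^{j,l}\le\tau/n\qquad\text{for all }j\le l.\tag{7}
$$

*The sum of the weights.* Take $j=0$ in (6) and drop that index. Both $\gamma_m^l$ and $c_l$ increase with $l$. We have $\gamma_m^{l+1}R_0^{\circ m}\preceq K_{l+1}$ and $(\tau/n)R_0^{\circ m}\preceq K_{l+1}$. Since $\eta_lS_l=K_{l+1}-K_l$,

$$
\sum_lw_l\le2\sum_m\sum_l\frac{\gamma_m^{l+1}-\gamma_m^l}{\gamma_m^{l+1}+\tau/n}+\frac{c_L}{\tau}\le2\sum_m\log\Big(1+\frac{n\gamma^L_m}{\tau}\Big)+C.
$$

By (7), this is at most $Cp'\Lambda$.

*The propagator.* With $u=\operatorname{diag}\Delta/s_l$ and $Y_l=R_l\circ k'(R_l)$, differentiation gives

$$
\mathcal T_l\Delta=\Big(\mathbf 1\mathbf 1^\top+\frac{\eta_l}{s_l}k'(R_l)\Big)\circ\Delta-\frac{\eta_l}2\big(\operatorname{Diag}(u)Y_l+Y_l\operatorname{Diag}(u)\big).\tag{8}
$$

The diagonal of $S$ is constant, so $\mathcal T_l$ preserves the diagonal. As $K_l\circ K_l$ increases, the second part of the norm does not increase along the recursion.

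Now let $\|\Delta\|_j\le1$. By (5), $0\preceq Y_i\preceq pS_i$. Lemma A.1(a) then shows that, at step $i$, the last term in (8) is $\lhd Pw_iK_{i+1}$.

Let $\Pi_{j,l}\succeq0$ be the entrywise product of the first factors in (8) over steps $j,\dots,l-1$. It equals $g_{j,l}'(K_j)$ off the diagonal, and by (6) it differs from it by at most $C\tau$ on the diagonal. By (6) and (7),

$$
\Pi_{j,l}\circ K_j\preceq\sum_mm\gamma_m^{j,l}R_j^{\circ m}+C\tau I\preceq(p'+C)K_l.
$$

By (N3), $Y\lhd K_j$ implies $\Pi_{j,l}\circ Y\lhd(p'+C)K_l$. Iterating (8) gives $\mathcal T_{j,l}\Delta\lhd(p'+C)(1+P\sum_iw_i)K_l$, as required. $\square$

Let $\mathfrak d=(L+1)nD$ be the dimension of $Z$. Put $\Omega=CN\log(2/\sigma_*)$, with $C$ large enough that $\Phi(K_L)\le\Omega$. Put $q=C_1N\Lambda$, with $C_1$ a sufficiently large constant.

**Lemma A.3 (regularised log-likelihood).** *If $D\ge N\Lambda^C$ with $C$ large enough, there is a $C^2$ function $\mathcal U$ on $\mathbb R^{\mathfrak d}$ which equals $\Phi(G_L)-\Phi(K_L)$ outside a set of $\gamma$-measure $e^{-q}$, and which satisfies*

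$$
|\mathcal U|\le\Omega,\qquad\|\nabla\mathcal U\|_{L^q(\gamma)}\le\frac{N}{5\sqrt q},\qquad\|\nabla^2\mathcal U\|_{L^q(\gamma)}\le\frac1{2e}.
$$

*Proof. Step 1: a truncated recursion.* Put $\Delta_l=G_l-K_l$ and

$$
\xi_l=\big(Z_lE^\top/\sqrt D,\ Z_lZ_l^\top/D-I\big),
$$

measured in Frobenius norm. Expanding (4) gives

$$
\Delta_{l+1}=\mathcal T_l\Delta_l+\mathcal R_l(\Delta_l)+\mathcal B_l(\Delta_l)\xi_{l+1}.
$$

Here, with $A=\rho_{K_l}(K_l+\Delta)$ and $B=\sqrt{\eta_l}\,\rho_{S_l}(S(K_l+\Delta))$,

$$
\begin{aligned}
\mathcal R_l(\Delta)&=\eta_l\big(S(K_l+\Delta)-S_l-\partial S(K_l)\Delta\big),\\
\mathcal B_l(\Delta)(\xi',\xi'')&=B\xi'A^\top+A\xi'^\top B^\top+B\xi''B^\top.
\end{aligned}
$$

We treat the embedding as step $-1$, with $\Delta_{-1}=0$, $\mathcal R_{-1}=0$, $w_{-1}=1$ and $\mathcal B_{-1}(\xi',\xi'')=K_0^{1/2}\xi''K_0^{1/2}$.

Let $r=c/P^3$. The norm $(\sum_{\ell\in\mathcal L_l}\ell(\Delta)^{6n})^{1/(6n)}$ is within a factor $2$ of $\|\Delta\|_l$. A smooth function of it gives a cutoff $\chi_l$ with values in $[0,1]$, equal to $1$ for $\|\Delta\|_l\le r/8$ and to $0$ for $\|\Delta\|_l\ge r$, such that $\|\partial\chi_l\|\le C/r$ and $\|\partial^2\chi_l\|\le Cn/r^2$.

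Let $\tilde{\mathcal R}_l=\chi_l\mathcal R_l$, $\tilde{\mathcal B}_l=\chi_l\mathcal B_l$ and $\omega_l=1+n\mathbf 1\{\|\Delta\|_l>r/8\}$. The remainder $\mathcal R_l$ has zero diagonal. The matrix square root has bounded derivatives near $I$. Lemma A.1(b) and (N1) therefore give the following global bounds, with values measured in $\|\cdot\|_{l+1}$:

$$
\begin{gathered}
\tilde{\mathcal R}_l(0)=0,\qquad\|\partial\tilde{\mathcal R}_l\|\le Cw_lPr,\qquad\|\partial^2\tilde{\mathcal R}_l\|\le Cw_lP\omega_l,\\
\|\tilde{\mathcal B}_l\|\le C\sqrt{w_l},\qquad\|\partial\tilde{\mathcal B}_l\|\le C\sqrt{w_l}/r,\qquad\|\partial^2\tilde{\mathcal B}_l\|\le C\sqrt{w_l}\,\omega_l/r^2.
\end{gathered}\tag{9}
$$

Let $\tilde\Delta_l(Z)$ solve the recursion with these coefficients, so that

$$
\tilde\Delta_l=\sum_{j<l}\mathcal T_{j+1,l}\big(\tilde{\mathcal R}_j(\tilde\Delta_j)+\tilde{\mathcal B}_j(\tilde\Delta_j)\xi_{j+1}\big).\tag{10}
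$$

From now on $\omega_j$ is evaluated at $\tilde\Delta_j$. For $i=0,1,2$ and $q\le u\le4q\Lambda$, put $\mu_i(u)=\max_l\|\partial^i\tilde\Delta_l\|_{L^u}$, with derivatives taken in $Z$. These numbers are finite, because all terms grow at most polynomially in $Z$. Our assumption ensures that $u\le D$.

*Step 2: the martingale terms.* Put

$$
\zeta_{j,0}=1,\qquad\zeta_{j,1}=\|\partial\tilde\Delta_j\|/r,\qquad\zeta_{j,2}=\|\partial^2\tilde\Delta_j\|/r+\omega_j\|\partial\tilde\Delta_j\|^2/r^2.
$$

We claim that

$$
\Big\|\sum_{j<l}\mathcal T_{j+1,l}\,\big[\partial^i\big(\tilde{\mathcal B}_j(\tilde\Delta_j)\big)\big]\,\xi_{j+1}\Big\|_{L^u}\le CP^2\sqrt{\frac uD}\,\max_j\|\zeta_{j,i}\|_{L^u}.\tag{11}
$$

By (N2) and $u\ge n$, it suffices to prove this after applying a fixed $\ell\in\mathcal L_l$. Let $Q_j$ be the vector representing the functional $\ell\,\mathcal T_{j+1,l}\tilde{\mathcal B}_j(\tilde\Delta_j)$. It depends only on $Z_0,\dots,Z_j$.

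Realise $Z_{j+1}$ as the endpoint of a matrix Brownian motion $Z_{j+1}(s)$, $0\le s\le1$. Itô's formula gives

$$
\xi_{j+1}=\int_0^1\Gamma_j(s)\,dZ_{j+1}(s),\qquad\|\Gamma_j(s)\|\le D^{-1/2}+2\|Z_{j+1}(s)\|/D.
$$

The operator $\Gamma_j(s)$ is independent of the earlier blocks, and $\|\Gamma_j(s)\|_{L^u}\le C/\sqrt D$.

For $i=2$, the sum $\sum_j\langle\partial^2Q_j,\xi_{j+1}\rangle$ is thus a stochastic integral with values in the symmetric $\mathfrak d\times\mathfrak d$ matrices. We bound the two parameters of Lemma B.1. By (9) and Lemma A.2,

$$
\vartheta\le CP\sqrt{w_j}\,\|\Gamma_j\|\,\zeta_{j,2}.
$$

For the other parameter, let $g$ be an auxiliary standard Gaussian vector. Then

$$
v^2\le\|\Gamma_j\|^2\sup_{|x|=1}\mathbb E_g\big|\partial^2Q_j[x,g]\big|^2\le Cn\,P^2w_j\|\Gamma_j\|^2\zeta_{j,2}^2.
$$

The last step holds because, by the chain rule, $g$ enters only through $\partial^2\tilde\Delta_j[x,g]$ and $\partial\tilde\Delta_j[g]$, and (N2) applies to both. Since $u\ge Cn\log(2\mathfrak d)$, Lemma B.1 and $\sum_jw_j\le P$ give (11).

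For $i=1$, apply the same argument to the symmetric dilation $\begin{pmatrix}0&x^\top\\x&0\end{pmatrix}$ of a vector $x$. In that case $v^2\le\|\Gamma_j\|^2\,\mathbb E_g|\partial Q_j[g]|^2$. The case $i=0$ is scalar.

*Step 3: closing the estimates.* When (10) is differentiated, the remaining noise terms have a derivative on $\xi_{j+1}$. We have $\|\partial\xi_{j+1}\|_{L^u}\le C/\sqrt D$ and $\|\partial^2\xi_{j+1}\|\le2/D$. These derivatives act on disjoint blocks of coordinates for different $j$.

By Cauchy-Schwarz over $j$, such terms contribute at most $CP^2/\sqrt D$ to $\mu_1$. They contribute at most $CP^2\mu_1/(r\sqrt D)+CP/D$ to $\mu_2$. With $\theta=C(P^3r+P^2r^{-1}\sqrt{u/D})$, we obtain from (9), (10) and (11)

$$
\begin{aligned}
\mu_0&\le\theta\mu_0+CP^2\sqrt{u/D},\\
\mu_1&\le\theta\mu_1+CP^2/\sqrt D,\\
\mu_2&\le\theta\mu_2+\frac{CP^3}{r^2}\max_j\big\|\omega_j\|\partial\tilde\Delta_j\|^2\big\|_{L^u}+\frac{CP^2\mu_1}{r\sqrt D}+\frac{CP}D.
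\end{aligned}
$$

The choice of $r$ and the assumption on $D$ give $\theta\le1/2$. Hence $\mu_1(u)\le CP^2/\sqrt D$ and $\mu_0(4q\Lambda)\le r/(8e)$. Markov's inequality gives

$$
\gamma\big(\|\tilde\Delta_l\|_l>r/8\big)\le e^{-4q\Lambda}.\tag{12}
$$

In particular $\|\omega_j\|_{L^{2q}}\le2$. By Hölder's inequality, the maximum in the third line is at most $2\mu_1(4q)^2$ when $u=q$. Therefore $\mu_2(q)\le P^C/D$.

*Step 4: the likelihood.* Put $\varphi(\Delta)=\Phi(K_L+\Delta)-\Phi(K_L)$. With $\bar K=K_L+\sigma^2I$, $z=\bar K^{-1/2}y$ and $Y=\bar K^{-1/2}\Delta\bar K^{-1/2}$,

$$
\varphi(\Delta)=\tfrac12z^\top\big((I+Y)^{-1}-I\big)z+\tfrac12\log\det(I+Y),\qquad\|Y\|\le\|\Delta\|_L.
$$

Thus $\varphi$ and its first two derivatives are bounded by $CN$ for $\|\Delta\|_L\le1/2$.

Let $\mathcal U=(\chi_L\varphi)(\tilde\Delta_L)$. The chain rule and Step 3 give

$$
|\mathcal U|\le CN,\qquad\|\nabla\mathcal U\|_{L^q}\le P^CN/\sqrt D,\qquad\|\nabla^2\mathcal U\|_{L^q}\le P^CN/D.
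$$

These imply the stated bounds. By (12), outside an event of probability $(L+1)e^{-4q\Lambda}\le e^{-q}$ no cutoff is active, and then $\tilde\Delta_l=\Delta_l$ for every $l$. $\square$

The next lemma combines the transport argument of Otto and Villani (2000) with a weak Poincaré inequality, as used for MCMC by Andrieu et al. (2022).

**Lemma A.4 (mixing).** *Let $\mathcal U$ be as in Lemma A.3, let $\tilde\pi\propto e^{-\mathcal U}\gamma$, and let $\mathsf P$ be the pCN kernel for $\tilde\pi$ with $\beta=1/N$. Then*

$$
\chi^2(\gamma\mathsf P^t\,\|\,\tilde\pi)\le e^{4\Omega-\beta^2t/77}+C\beta^{-2}\,\mathfrak d\,e^{6\Omega-q/2}.
$$

*Proof.* We use two standard facts (Villani, 2009, Chapters 19 and 23). Let $\nu_0,\nu_1\le A\gamma$ be probability measures. Let $(X_0,X_1)$ be their optimal coupling for the quadratic cost, and put $X_s=(1-s)X_0+sX_1$ and $\mathcal W^2=\mathbb E|X_1-X_0|^2$. First, the law of $X_s$ is at most $A\gamma$. Second, if $d\nu_0/d\gamma$ is positive and $C^1$ with finite Fisher information, then

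$$
\mathrm{KL}(\nu_1\|\gamma)\ge\mathrm{KL}(\nu_0\|\gamma)+\mathbb E\Big\langle\nabla\log\frac{d\nu_0}{d\gamma}(X_0),X_1-X_0\Big\rangle+\frac{\mathcal W^2}2.\tag{13}
$$

Let $g$ be smooth and Lipschitz, with $\tilde\pi(g)=0$ and $|g|\le1/2$. Take $\nu_0=(1+g)\tilde\pi$, $\nu_1=\tilde\pi$ and $A=2e^{2\Omega}$. The Hessian bound gives

$$
\mathbb E_\gamma\big[\|\nabla^2\mathcal U\|^2;\ \|\nabla^2\mathcal U\|>1/2\big]\le e^{-q}.
$$

Also $\mathbb E|X_1-X_0|^4\le CA\mathfrak d^2$. Taylor's formula along $X_s$ and Cauchy-Schwarz yield

$$
\mathbb E\,\mathcal U(X_1)\ge\mathbb E\,\mathcal U(X_0)+\mathbb E\langle\nabla\mathcal U(X_0),X_1-X_0\rangle-\mathcal W^2/4-\epsilon_0,\qquad\epsilon_0=C\mathfrak d\,e^{2\Omega-q/2}.
$$

Add this to (13). With $\mathcal I=\tilde\pi(|\nabla g|^2/(1+g))$, we obtain

$$
\mathrm{KL}(\nu_0\|\tilde\pi)\le\mathcal W\sqrt{\mathcal I}-\mathcal W^2/4+\epsilon_0\le\mathcal I+\epsilon_0.
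$$

The left side is at least $\tilde\pi(g^2)/3$. After centring and rescaling, every bounded smooth Lipschitz $g$ therefore satisfies

$$
\operatorname{Var}_{\tilde\pi}g\le6\,\tilde\pi(|\nabla g|^2)+C\epsilon_0\operatorname{osc}(g)^2.\tag{14}
$$

Let $\mathsf Q$ be the proposal kernel. If $x\sim\gamma$ and $x'\sim\mathsf Q(x,\cdot)$, then $x'$ is reached from $x$ along an arc $x\cos s+x''\sin s$ of angle at most $1.6\beta$. Position and velocity on this arc are independent standard Gaussians. Hence

$$
\|\mathcal U(x')-\mathcal U(x)\|_{L^q}\le1.6\,\beta\sqrt q\,\|\nabla\mathcal U\|_{L^q}\le1/e.
$$

So the acceptance probability is at least $1/e$, except on a set of pairs of probability $e^{-q}$.

For bounded $g$, put $\Upsilon(x)=\int(g(x')-g(x))^2\,\mathsf Q(x,dx')$ and $\mathcal E(g)=\langle g,(I-\mathsf P)g\rangle_{\tilde\pi}$. The acceptance bound gives

$$
\tilde\pi(\Upsilon)\le2e\,\mathcal E(g)+e^{2\Omega-q}\operatorname{osc}(g)^2.
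$$

We have $|g-\mathsf Qg|^2\le\Upsilon$, and Gaussian integration by parts gives $|\nabla\mathsf Qg|^2\le\beta^{-2}\Upsilon$. Applying (14) to $\mathsf Qg$, we find

$$
\operatorname{Var}_{\tilde\pi}g\le77\beta^{-2}\mathcal E(g)+C\beta^{-2}\epsilon_0\operatorname{osc}(g)^2.\tag{15}
$$

The operator $\mathsf P$ is positive semidefinite. Indeed, $\mathsf Q$ is positive semidefinite on $L^2(\gamma)$, and with $g_s=g\mathbf 1\{d\tilde\pi/d\gamma>s\}$,

$$
\langle g,\mathsf Pg\rangle_{\tilde\pi}\ge\int_0^\infty\langle g_s,\mathsf Qg_s\rangle_\gamma\,ds\ge0.
$$

Thus $\operatorname{Var}_{\tilde\pi}(\mathsf Pg)\le\operatorname{Var}_{\tilde\pi}g-\mathcal E(g)$. Iterate this inequality with (15), starting from $g=d\gamma/d\tilde\pi$. Every iterate takes values in $[0,e^{2\Omega}]$, and the lemma follows. $\square$

**Conclusion of the proof.** Take $t=\lceil C\beta^{-2}(\Omega+\log(1/\varepsilon))\rceil$. By Lemma A.4 and the choice of $q$, the law $\gamma\mathsf P^t$ is within $\varepsilon/3$ of $\tilde\pi$.

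The functions $\mathcal U$ and $\Phi(G_L)-\Phi(K_L)$ are both at least $-\Omega$, and they agree outside a set of prior mass $e^{-q}$. So $\pi$ and $\tilde\pi$ differ by at most $2e^{2\Omega-q}\le\varepsilon/3$.

The states and proposals of the chain $\mathsf P$ have laws at most $e^{4\Omega}\gamma$. When run with the same random numbers, this chain and Algorithm 1 therefore coincide for $t$ steps, except with probability $(t+1)e^{4\Omega-q}\le\varepsilon/3$. Further steps of Algorithm 1 cannot increase its distance to $\pi$. $\square$

### A.2 Proof of Theorem 3.1

Put $\Lambda'=2+\log(D/(\varepsilon\sigma_*))$, $\Omega=CN'\log(2/\sigma_*)$ and $q=C_1N'\Lambda'$, with $C_1$ large. Theorem 2.1 applies to step 2 of the algorithm, since its parameter $\Lambda$ is at most $C\Lambda'$. Step 5 is exact, so we integrate out $a$.

We compare three models.

- **Model I** is network (1), with likelihood $e^{-\Phi(G_L)}$.
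- **Model II** has the same weights, but every block reads the state at the start of its group. Independent Gaussian noise is added to each entry of the state, with variance $\tau$ at the embedding and $\eta\tau$ at each block. The likelihood is evaluated at its final Gram matrix $\bar G$. Its states between groups are denoted by $\bar H_j$.
- **Model III** draws $(\bar H_j)$ from (3) and, independently, $(U,b)$ from the prior. It draws the remaining variables from their conditional law in Model II given $(\bar H,U,b)$. Its likelihood is that of Model II.

The conditional law of $(W,V)$ in Model III is the one in step 4. Algorithm 2 is therefore within $\varepsilon/2$ of the posterior of Model III. We add the noise variables to Model I as unused coordinates, so that all three models live on one space.

In each model the expected trace of the final Gram matrix is at most $Cn$. By (2) and Jensen's inequality, each normalising constant is at least $e^{-\Omega}$. Suppose that the priors and likelihoods of two models agree within factors $e^{\pm c\varepsilon}$, outside an event of probability at most $c\varepsilon e^{-\Omega}$ under both priors. Since the likelihoods are at most $1$, the posteriors then differ by at most $\varepsilon/4$. We verify this condition twice.

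**Models I and II.** The priors are identical. Fix an input, let $\bar h_l$ be its state after $l$ blocks in Model II, and let $l^-$ be the start of the group containing block $l$. Put $e_l=h_l-\bar h_l$. Given the past and $U_l,b_l$, the increment of $e_l$ is $\mathcal N(0,\eta v_l^2I_D)$, where

$$
v_l^2\le\tau+C\big|U_l(\hat h_l-\hat{\bar h}_{l^-})\big|^2/M.
$$

Itô's formula for $|x|^q$ and Hölder's inequality give

$$
\|e_{l+1}\|_{L^q}^2\le\|e_l\|_{L^q}^2+\eta(D+q)\|v_l\|_{L^q}^2.\tag{16}
$$

Since $q\le D\le M$, the same inequality gives $\|h_L\|_{L^q}\le C\sqrt D$ and $\|\bar h_l-\bar h_{l^-}\|_{L^q}\le C\sqrt{\tau D}$. For the latter, note that either all groups are single blocks or $\eta_j\le2T\tau$.

The vector $U_l\hat h_l$ is standard Gaussian and independent of the past. Hence $h_l$ is a mixture of laws $\mathcal N(0,sI_D)$ with $s\ge1$, and $|h_l|\ge\sqrt D/2$ except with probability $e^{-cD}$. Using $|\hat h-\hat h'|\le2\min(1,|h-h'|/|h|)$, we get

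$$
\|v_l\|_{L^q}\le C\big(\sqrt\tau+\|e_l\|_{L^q}/\sqrt D+e^{-cD/q}\big).
$$

The assumption on $D$ gives $e^{-cD/q}\le\sqrt\tau$. Since $\|e_0\|_{L^q}\le C\sqrt{\tau D}$, (16) and Gronwall's inequality yield $\|e_L\|_{L^q}\le C\sqrt{\tau D}$.

Outside an event of probability $2ne^{-q}$, every entry of $G_L-\bar G$ is therefore at most $C\sqrt\tau$ in absolute value. On positive semidefinite matrices, $\Phi$ is $N'\sigma^{-2}$-Lipschitz for the operator norm. Thus

$$
|\Phi(G_L)-\Phi(\bar G)|\le CN'n\sigma^{-2}\sqrt\tau,
$$

which is small enough by the choice of $\tau$.

**Models II and III.** It suffices to compare the priors of $(\bar H,U,b)$. Given the past and the hidden units of group $j$, the columns of $\Xi_j=(\bar H_{j+1}-\bar H_j)/\sqrt{\eta_j}$ are i.i.d. centred Gaussians. Their covariance is $\hat S=\Psi_j\Psi_j^\top+\tau I$ in Model II, and $\bar S=S(\bar H_j\bar H_j^\top/D)$ in Model III.

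Under both priors, these hidden units are independent of $\bar H_j$. Each entry of $\hat S-\bar S$ is thus an average of $M_j\ge D$ centred subexponential variables, which are conditionally independent. By Bernstein's inequality, except with probability $2n^2e^{-D}$,

$$
\|\bar S^{-1/2}(\hat S-\bar S)\bar S^{-1/2}\|\le\zeta_j:=\frac{Cn}{\tau}\sqrt{\frac D{M_j}}.
$$

When $\zeta_j\le1/2$, the logarithm of the ratio of the two conditional densities is at most $\zeta_j(nD+\operatorname{tr}\Xi_j^\top\bar S^{-1}\Xi_j)$ in absolute value. Under either prior the trace is at most $CnD$, except with a further probability $e^{-D}$.

Since $M_j\ge LM/(2J)$, the total logarithmic ratio is at most $CJ^{3/2}n^2D^{3/2}/(\tau\sqrt{LM})$. This is below $c\varepsilon$ by the assumption on $LM$. The exceptional probability is at most $3Jn^2e^{-D}\le c\varepsilon e^{-\Omega}$. $\square$

### A.3 Proof of Theorem 4.1

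Take $n=d^{\lceil4/\delta\rceil}$ examples, so that $d\le n^{\delta/4}$. Use the inputs $x=(\xi,1)/\sqrt{d+1}$, and multiply the labels by $\sigma/2$. Put $s_l=1+l\eta k(1)$ and $s=s_L$. In this proof $\kappa$ is fixed and $d\to\infty$. Implied constants may depend on $\kappa$ and $\sigma$.

Suppose first that the labels come from a noisy parity. Let

$$
z=\frac{1+\#\{i\in\mathcal S:\xi_i=-1\}}{\kappa+1}\in(0,1].
$$

This variable takes $\kappa+1$ values, and $\mathbb E[y\mid x]=f_*(z)$ with $|f_*|=\sigma/4$. Every fixed affine function of $z$ has the form $w\cdot x$ with $|w|^2=O(d)$.

**Lemma A.5.** *There is a law $\mathcal Q$ on the weights, depending on $\mathcal S$ but not on the sample, such that $\mathrm{KL}(\mathcal Q\|\text{prior})=o(n)$ and, uniformly in $x$,*

$$
\mathbb E_{\mathcal Q}(f(x)-f_*(z))^2\le s+1+o(1).
$$

*Proof.* We draw $a$, $W$, $(U,b)$ and $V$ in this order, and shift some of them by amounts depending on earlier draws. The divergence is half the expected sum of the squared shifts.

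In both cases, column $j$ of $V_l$ is shifted by $c_{lj}\,a/\sqrt D$. Let $\psi_{lj}$ be the activation of unit $(l,j)$. Then

$$
h_l=h_0+\mathcal M_l+Y_l\frac a{\sqrt D},\qquad Y_l=\sqrt{\frac\eta M}\sum_{i<l}\sum_jc_{ij}\psi_{ij},\qquad f=\frac{a\cdot(h_0+\mathcal M_L)}{\sqrt D}+\frac{|a|^2}DY_L.
$$

Given $a$ and $W$, the process $\mathcal M_l$ is a martingale. Its increments are conditionally isotropic Gaussians of variance $(\eta/M)\sum_j\psi_{lj}^2$. In both constructions below, the first term of $f$ has second moment at most $s+1+o(1)$. It therefore suffices to make $Y_L\to f_*(z)$ in $L^4$. Note that $LM\ge D\ge n^\delta\to\infty$.

*Case $D\le n^{1-\delta}$.* Choose $w$ with $w\cdot x=z$, and shift the first row of $W$ by $\sqrt D\,w$. This costs $O(Dd)=o(n)$.

By Assumption 1, there is a set $\mathcal J$ of $\kappa+1$ indices $m$ with $a_m>0$. The numbers $t_{l,z}=z/\sqrt{s_l+z^2}$ are distinct and positive, so the generalised Vandermonde system

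$$
\sum_{m\in\mathcal J}\lambda_{lm}a_mt_{l,z}^m=f_*(z)/T\qquad\text{for all }z
$$

has a solution. The solution is bounded uniformly in $l$, since $s_l$ stays in a compact interval.

Let $\mathsf h_m$ be the normalised Hermite polynomials, and let $\psi_m(b)=\mathbb E_g\,\psi(g+\sigma_bb)\mathsf h_m(g)$, so that $a_m=\mathbb E\,\psi_m(b)^2$. Set

$$
c_{lj}=\sqrt{\eta/M}\sum_{m\in\mathcal J}\lambda_{lm}\,\psi_m(b_{lj})\,\mathsf h_m\big((U_l)_{j1}\big).
$$

These shifts cost $O(1)$, and $Y_l$ is bounded in every $L^p$. It follows that $|h_l|^2/D-s_l-z^2\to0$ and $(h_l)_1/\sqrt D-z\to0$ in probability, uniformly in $l$ and $x$. Thus $(\hat h_l)_1-t_{l,z}\to0$.

The conditional mean of $Y_{l+1}-Y_l$ is $\eta\sum_m\lambda_{lm}a_m(\hat h_l)_1^m$. The fluctuations about these means have total variance $O(1/(LM))$. Hence $Y_L\to f_*(z)$ in every $L^p$.

*Case $LM\le n^{2-\delta}$.* Let $\bar\psi(t)=\mathbb E\,\psi(t+g+\sigma_bb)$. This smooth function is not a polynomial, since $k$ is not. The functions $z\mapsto\bar\psi(uz+u')$ span all functions on the $\kappa+1$ values of $z$. Indeed, differentiating in $u$ at $0$ shows that a signed measure annihilating them has all moments zero. We can therefore write

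$$
f_*(z)=\sum_{i=1}^{\kappa+1}\lambda_i\bar\psi(w_i\cdot x),\qquad|w_i|^2=O(d).
$$

For each $i$, reserve $r=\lceil\sqrt{LM}\rceil$ hidden units. For a unit $(l,j)$ reserved for $i$, shift row $j$ of $U_l$ by $\sqrt{s_l/D}\,Ww_i$, and set $c_{lj}=\lambda_i\sqrt{M/\eta}/r=O(1)$. Leave the other units unchanged. The cost is $O(rd)=o(n)$.

The shifted activations, and hence $Y_l$, are $O(\sqrt d)$ in every $L^p$. The reserved units add only $O(d/\sqrt{LM})$ to the variance of each coordinate of $\mathcal M_l$. Consequently, in every $L^p$ and uniformly in $l$ and $x$,

$$
\frac{|h_l|^2}D-s_l=O\Big(\frac d{\sqrt D}\Big),\qquad\frac{\langle Ww_i,h_l\rangle}D-w_i\cdot x=O\Big(\frac d{\sqrt D}\Big).
$$

Here $d/\sqrt D\le n^{-\delta/4}$, so the event $|h_l|^2<D/2$ has probability smaller than every power of $1/n$. The shift of a reserved preactivation thus differs from $w_i\cdot x$ by $o(1)$ in every $L^p$. The unshifted preactivations are i.i.d. copies of $g+\sigma_bb$. Since $\psi$ is Lipschitz, the law of large numbers gives $Y_L\to f_*(z)$ in every $L^p$. $\square$

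**The reduction.** Define

$$
\mathscr L=\frac1{2\sigma^2}\sum_{i=1}^n\big(2y_if(x_i)-f(x_i)^2\big),\qquad\mathcal Z=\mathbb E_{\text{prior}}\,e^{\mathscr L}.
$$

The posterior has density $e^{\mathscr L}/\mathcal Z$ with respect to the prior. Our test draws one posterior sample and answers "parity" if $\mathscr L\ge n/50$.

For a noisy parity, $\log\mathcal Z\ge\mathbb E_{\mathcal Q}\mathscr L-o(n)$ by the variational formula and Lemma A.5. The quantity $\mathbb E_{\mathcal Q}\mathscr L$ is a sum of $n$ bounded i.i.d. terms, each with mean

$$
\frac{\sigma^2/16-\mathbb E(f-f_*)^2}{2\sigma^2}\ge\frac1{32}-\frac{s+2}{2\sigma^2}\ge\frac1{32}-\frac1{200}.
$$

So $\log\mathcal Z\ge n/40$ with probability tending to one. The posterior probability of $\mathscr L<n/50$ is then at most $e^{n/50-n/40}$.

For independent uniform labels and any fixed weights,

$$
\mathbb E_y\,e^{4\mathscr L}=\prod_i\cosh\big(2f(x_i)/\sigma\big)\,e^{-2f(x_i)^2/\sigma^2}\le1.
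$$

Hence $\mathbb E_y\mathbb E_{\text{prior}}[e^{\mathscr L};\mathscr L\ge n/50]\le e^{-3n/50}$. Jensen's inequality gives $\mathcal Z\ge e^{-sn/(2\sigma^2)}\ge e^{-n/200}$. The test therefore answers "parity" with probability tending to zero.

A sampler with error $1/4$ gives this test an advantage of $1/2-o(1)$. If the sampler runs in time polynomial in $n$, the test runs in time $d^{c_0}$ with $c_0$ independent of $\kappa$. This contradicts Assumption 2. $\square$

## B Further mathematical foundations and justifications

### B.1 A matrix moment inequality

The following is a martingale form of the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991). We need a version in which the order of the moment multiplies only the smaller variance parameter, so we include the proof.

**Lemma B.1.** *Let $Y_t=\sum_a\int_0^tA_a\,dB_a$, where the $B_a$ are finitely many independent Brownian motions and the $A_a$ are predictable symmetric $m\times m$ matrices with all moments bounded in time. Put*

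$$
v^2=\Big\|\sum_aA_a^2\Big\|,\qquad\vartheta=\sup_{|z|=1}\Big\|\sum_az_aA_a\Big\|,\qquad r=2\lceil\log(2m)\rceil.
$$

*Then, for $u\ge2r$,*

$$
\|Y_t\|_{L^u}^2\le e\int_0^t\big(r\|v\|_{L^u}^2+u\|\vartheta\|_{L^u}^2\big)\,ds.
$$

*Proof.* Let $\varphi(Y)=\operatorname{tr}Y^r$ and $\mathcal S=\varphi(Y)^{1/r}\ge\|Y\|$. Note that $m^{2/r}\le e$. Diagonalising $Y$ and using Young's inequality gives $\operatorname{tr}(Y^iAY^{r-2-i}A)\le\operatorname{tr}(Y^{r-2}A^2)$. With Hölder's inequality for the eigenvalues, we obtain

$$
\sum_a\partial^2\varphi[A_a,A_a]\le er^2v^2\mathcal S^{r-2},\qquad\sum_a(\partial\varphi[A_a])^2\le er^2\vartheta^2\mathcal S^{2r-2}.
$$

By Itô's formula, the drift of $\mathcal S^u=\varphi^{u/r}$ is at most $\frac{eu}2\mathcal S^{u-2}(rv^2+u\vartheta^2)$. Taking expectations and applying Hölder's inequality gives

$$
\frac d{dt}\|\mathcal S\|_{L^u}^2\le e\big(r\|v\|_{L^u}^2+u\|\vartheta\|_{L^u}^2\big).\qquad\square
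$$

### B.2 Activations satisfying Assumption 1

Take $j_0=1$ for tanh and erf, and $j_0=2$ for softplus and GELU. In each case

$$
\psi^{(j_0)}(x)=\int\cos(\omega x)\,\mu(\omega)\,d\omega,\qquad0\le\mu(\omega)\le Ce^{-c|\omega|}.
$$

Up to positive constants, $\mu$ equals $\omega/\sinh(\pi\omega/2)$, $e^{-\omega^2/4}$, $\omega/\sinh(\pi\omega)$ and $(1+\omega^2)e^{-\omega^2/2}$, respectively. With $\varsigma^2=1+\sigma_b^2$, the Hermite expansion reads

$$
k(z)=\sum_jc_j\Big(\frac{z+\sigma_b^2}{\varsigma^2}\Big)^j,\qquad c_j=\frac{\varsigma^{2j}}{j!}\big(\mathbb E\,\psi^{(j)}(\varsigma g)\big)^2.
$$

For $j\ge j_0$, the expectation vanishes when $j-j_0$ is odd. Otherwise its absolute value is $\int\omega^{j-j_0}e^{-\varsigma^2\omega^2/2}\mu(\omega)\,d\omega$.

By Cauchy-Schwarz, $c_j$ is at most $C$ times the $\mu$-average of the Poisson$(\varsigma^2\omega^2)$ probability of $j-j_0$. Hence $c_j\le Ce^{-c\sqrt j}$. Since $a_m\le\sum_{j\ge m}c_j$, the first condition of Assumption 1 holds.

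Even moments are log-convex, so $c_{j+2}\ge c\,c_j/((j+1)(j+2))$ for $j\ge j_0$. Compare the term $j$ of $a_m$ with the term $j+2$ of $a_{m+2}$. The ratio of their binomial weights is

$$
\varsigma^{-4}\,\frac{(j+1)(j+2)}{(m+1)(m+2)}.
$$

The terms $j\ge j_0$ therefore contribute at most $C(m+1)^2a_{m+2}$ to $a_m$. For tanh and erf, the remaining coefficient $c_0$ is zero. For softplus and GELU, the terms $j\le1$ affect only $a_0$ and $a_1$, and $a_2,a_3>0$ when $\sigma_b>0$. This proves the second condition.
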